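# Spectral Conditions for Order and for Re-entrant Disorder in a Restricted Boltzmann Machine with a Large Bulk

Claude

*Autonomous unpublished manuscript*

## Abstract

A restricted Boltzmann machine (RBM) without biases, with singular values $\mu_1\ge\mu_2\ge\cdots$, is known to order just above $\beta=1/\mu_1$ if its top pattern is delocalized and the rest of the weight matrix, the bulk, is very small. We study how large the bulk may be. Let $\delta$ bound the entries of the bulk multiplied by $\beta$. If the top pattern is delocalized, $\beta\mu_1\ge8$ and $\beta\mu_2<\max\{0.8,\,1-\delta/3\}$, then every sufficiently large system is ordered and Gibbs sampling is exponentially slow. The endpoint $\beta\mu_2=1$ cannot be passed. For any $\mu_1>\mu_2>0$ and $\epsilon>0$, we construct RBMs with a delocalized top pattern and arbitrarily small weights that are disordered, with relaxation time bounded in the system size, at every fixed $\beta\ge(1+\epsilon)/\mu_2$. Cooling can therefore destroy order and speed up the sampler exponentially. An extension gives RBMs with identical singular values and identical top singular vectors that pass, after the first ordered phase, through any prescribed finite sequence of ordered and disordered phases.

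## 1 Introduction

A trained RBM is one particular spin system, and the singular values of its weight matrix are among its most accessible features. Anonymous (2027) asks what they reveal about the Gibbs measure

$$\mathbb P(\sigma,\tau)\propto e^{\beta\sigma^\top W\tau},\qquad x=(\sigma,\tau)\in\{\pm1\}^m\times\{\pm1\}^n,\qquad N=m+n.$$

Let $u_1,v_1$ be the top singular vectors, and measure their spread by

$$M^2=N\max\Big\{\sum_iu_{1,i}^4,\ \sum_jv_{1,j}^4\Big\}.$$

The pattern $u_1v_1^\top$ is *delocalized* if $M$ stays bounded as $N$ grows. Theorem 3.4 and Proposition 4.6 of that paper give order and exponentially slow relaxation when $1<\beta\mu_1\le2$ and $\beta\mu_2$ is below a constant times $(\beta\mu_1-1)^2/M^2$.

For a given matrix with $\mu_2>0$, a smallness condition on $\beta\mu_2$ fails once the temperature is low enough. We ask when the conclusion fails too. For small weights and a strong top pattern, the answer is $\beta=1/\mu_2$. We prove the following for delocalized top patterns and large $N$.

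- **A lower bound.** If $\beta\mu_1\ge8$, order and exponentially slow relaxation hold for $\beta\mu_2<1-\delta/3$, where $\delta$ bounds the bulk weights multiplied by $\beta$. For arbitrary weights they hold for $\beta\mu_2\le0.8$. Neither condition involves $M$. For order, $\mu_2$ may be replaced by $\mu_{r+1}$ for any fixed $r$ (Corollary 3.3 and Proposition 4.1).
- **A matching example.** However large $\mu_1/\mu_2$ is, an RBM with arbitrarily small weights can be disordered, with bounded relaxation time, at every fixed $\beta\ge(1+\epsilon)/\mu_2$ (Theorem 3.5 and Proposition 4.2). For fixed $\epsilon$ the example has $M=O(\mu_1/\mu_2)$, which is the smallest possible order (Proposition 3.4).
- **Arbitrary phases beyond $1/\mu_2$.** Fix finitely many distinct singular values. On each interval between their reciprocals after the first, shortened slightly at both ends, the phase can be chosen freely without changing the spectrum or the top pattern (Theorem 3.6).

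## 2 Setting

Let $q_{ab}=\langle x^a,x^b\rangle/N$ for independent samples $x^a,x^b$ of $\mathbb P$, and let $C=\mathbb E[xx^\top]$. Along a sequence of growing systems with the other parameters fixed, *order* means $\mathbb E[q_{ab}^2]\ge c>0$ and *disorder* means $N\,\mathbb E[q_{ab}^2]=O(1)$.

The relaxation time $t_{\rm rel}$ of single-site Gibbs sampling, in sweeps, is the least constant such that

$$\operatorname{Var}(f)\le t_{\rm rel}\,\mathcal E(f)\quad\text{for all }f,\qquad \mathcal E(f)=\sum_i\mathbb E\operatorname{Var}(f\mid x_{\setminus i}).$$

Since $\mathbb E[q_{ab}^2]=\|C\|_F^2/N^2$ and $\operatorname{tr}C=N$,

$$\|C\|_{\rm op}^2/N\le N\,\mathbb E[q_{ab}^2]\le\|C\|_{\rm op}.\tag{1}$$

Split the singular value decomposition as $W=\sum_{k\le r}\mu_ku_kv_k^\top+W_{\rm bulk}$, with $r=1$ unless stated otherwise. Put

$$B=\beta\begin{pmatrix}0&W_{\rm bulk}\\W_{\rm bulk}^\top&0\end{pmatrix},\qquad T_{ij}=\tanh B_{ij}.$$

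| Symbol | Definition | Symbol | Definition |
|---|---|---|---|
| $\theta$ | $\beta\mu_1$ | $\delta$ | an upper bound on all $\lvert B_{ij}\rvert$ |
| $\rho$ | $\lVert B\rVert_{\rm op}=\beta\mu_{r+1}$ | $\eta$ | $\max_i\sum_j\lvert B_{ij}-T_{ij}\rvert$ |
| $\hat\rho$ | $\lVert T\rVert_{\rm op}$ | $K$ | $(1+\hat\rho)\exp(\hat\rho^2+2\eta)$ |

Each row of $B$ has Euclidean norm at most $\rho$, and $|t-\tanh t|\le|t|^3/3$. Hence

$$\eta\le\min\{\delta,\rho\}\,\rho^2/3,\qquad\hat\rho\le\rho+\eta.\tag{2}$$

## 3 The order parameter

All proofs are in Appendix A.

### 3.1 Order with a large bulk

The main tool says that a subcritical bulk can reduce the response to a field by at most the factor $K$. This factor does not diverge as $\hat\rho\uparrow1$.

**Lemma 3.1 (Two-sided covariance bound).** *Let $B$ be any symmetric matrix with zero diagonal and $\hat\rho<1$. For $a\in\mathbb R^N$, let $\nu_a(x)\propto\exp(\frac12x^\top Bx+\langle a,x\rangle)$ have mean $\bar x$. Then*

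$$K^{-1}\operatorname{diag}(1-\bar x_i^2)\preceq\operatorname{Cov}(\nu_a)\preceq(I-T)^{-1}.$$

The upper bound is due to Guo et al. (2026, Lemma 7). Our contribution is the lower bound.

**Theorem 3.2 (Order for a subcritical bulk).** *Let $r\ge1$, $\hat\rho<1$ and $\theta>K$, and put*

$$g=\frac{(1-K/\theta)^2}{4M^2}-\frac{r}{2(1-\hat\rho)N}.$$

*If $g\ge0$, then $\mathbb E[q_{ab}^2]\ge4g^2/r$.*

As $\rho\to0$ we have $K=1+O(\rho)$, which recovers the onset at $\beta=1/\mu_1$. Only the top pattern needs to be delocalized.

**Corollary 3.3.** *Fix $r$, $M$, $\theta\ge8$, and $\rho,\delta$ with $\rho\le0.8$ or $\rho<1-\delta/3$. Then $\hat\rho<1$, $K<8$, and the system is ordered.*

Indeed, (2) bounds $\hat\rho$ by $\rho+\min\{\delta,\rho\}\rho^2/3<1$. If $\eta\ge0.19$, then $\rho<0.81$ and $\eta\le\rho^3/3<0.19$, a contradiction. So $K<2e^{1.38}<8$.

For a bulk of arbitrary size there is a condition that is linear in $M$.

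**Proposition 3.4 (Order for any bulk).** *If $r=1$ and $\theta\ge13(1+\rho)M$, then $\mathbb E[q_{ab}^2]\ge4/(81M^4)$.*

In particular, a delocalized RBM with $\mu_1\ge30M\mu_2$ is ordered at every fixed $\beta\ge8/\mu_1$. Corollary 3.3 covers $\rho\le0.8$, and Proposition 3.4 covers $\rho\ge0.8$.

### 3.2 Disorder beyond $1/\mu_2$

**Theorem 3.5 (Disorder at low temperature).** *Let $\mu_1>\mu_2>0$ and $\epsilon\in(0,1)$. There is a sequence of square matrices $W$ of growing size such that:*

1. *the nonzero singular values are $\mu_1$, which is simple, and $\mu_2$;*
2. *$M\le200\mu_1/(\epsilon\mu_2)$, and the entries of $W_{\rm bulk}$ are at most $\epsilon\mu_2$ in absolute value;*
3. *$N\,\mathbb E[q_{ab}^2]\le8M^2$ for every $\beta\ge(1+\epsilon)/\mu_2$.*

When $\mu_1\ge10\mu_2$, the same systems are ordered on $[8/\mu_1,\,0.8/\mu_2]$. They order and then melt again as they are cooled.

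The example limits both results of Section 3.1. Let $\rho_*(\delta)$ be the supremum of the $\rho$ up to which a lower bound on $\theta$, independent of $M$, forces order when the entries of $B$ are bounded by $\delta>0$. Then

$$\max\{0.8,\ 1-\delta/3\}\le\rho_*(\delta)\le1.\tag{3}$$

Also, taking $\epsilon=1/2$ shows that the condition $\mu_1\ge30M\mu_2$ cannot be weakened to $\mu_1\ge M\mu_2/400$.

**Theorem 3.6 (Any sequence of phases).** *Let $b_1>\cdots>b_R>0$ with $R\ge2$, and let $\epsilon\in(0,1)$. Put*

$$\mathcal I_j=\Big[\frac{1+\epsilon}{b_j},\frac{1-\epsilon}{b_{j+1}}\Big]\quad(j<R),\qquad\mathcal I_R=\Big[\frac{1+\epsilon}{b_R},\infty\Big).$$

*For each $\mathcal O\subseteq\{2,\dots,R\}$ there is a sequence of square matrices of growing size such that:*

1. *the nonzero singular values are $b_1$, which is simple, and $b_2,\dots,b_R$;*
2. *the top pattern is delocalized, and the bulk entries are at most $\epsilon b_2$ in absolute value;*
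3. *the sizes, the multiplicities and the top singular vectors do not depend on $\mathcal O$;*
4. *at each fixed $\beta\in\mathcal I_j$, the system is ordered if $j\in\mathcal O\cup\{1\}$ and disordered otherwise.*

*Proof sketch.* The bulk splits the system into identical cells of bounded size. A cell contains a few marked spins, which carry the top pattern, and one large Curie–Weiss group for each of $b_2,\dots,b_R$. Group $j$ barely affects the marked spins until it magnetizes, near $\beta=1/b_j$. It then locks them to a chosen sign vector, overriding the pattern and the smaller groups. A balanced sign vector hides the cell from the top pattern, and an unbalanced one strengthens its response. Either kind can come from a vector orthogonal to the pattern, so the choice does not affect the spectrum. □

## 4 Relaxation times

With one pattern, the order of Theorem 3.2 comes with a bottleneck.

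**Proposition 4.1 (Slow relaxation).** *Under the hypotheses of Theorem 3.2 with $r=1$,*

$$t_{\rm rel}\ge\big(e^{\theta(gN-1)}-1\big)/N.$$

In the examples, the bottleneck disappears whenever the order does.

**Proposition 4.2 (Relaxation in the examples).** *At each fixed $\beta$ where Theorem 3.5 or 3.6 asserts disorder, $t_{\rm rel}$ is bounded independently of $N$. Where Theorem 3.6 asserts order, $t_{\rm rel}\ge e^{cN}$ for some $c>0$ and all large $N$.*

The bound in the disordered case depends on $\beta$ and on the cell size, and it can be very large.

## 5 Related work

**Order for a given coupling.** The closest work is Anonymous (2027), and we follow its route from a free-energy gain to order and to a bottleneck. Its trial measure is a product measure, and it charges the bulk an energy of order $\rho N$. We tilt the Gibbs measure of the bulk instead, so that the bulk free energy cancels. Near $\theta=1$ and with a very small bulk, its bound on $\mathbb E[q_{ab}^2]$ has a better exponent than ours. Product approximations are accurate when the squared Frobenius norm of the coupling is $o(N)$ (Basak & Mukherjee, 2017), which we do not assume.

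**Spectral conditions.** Eldan et al. (2022) prove fast relaxation when the spectral diameter is below one. Wang (2026) and Guo et al. (2026) go further, the latter to the condition $\lambda_{\max}(T)<1$. Koehler et al. (2022) sample models with a few outlying eigenvalues, and Paliy & Sohn (2026) prove mixing within a phase. These results concern sampling rather than the existence of order. Our proof of Lemma 3.1 uses a Bochner identity, in the spirit of Boudou et al. (2006) and Wang (2026). Its weights $e^{-x_ih_i}$ are those of interaction screening (Vuffray et al., 2016).

**Re-entrance.** Using auxiliary spins to create temperature-dependent interactions and repeated transitions is a classical idea from decorated lattices (Syozi, 1968; Fradkin & Eggarter, 1976). Ferromagnetic gadgets just past the spectral threshold appear in hardness proofs (Galanis et al., 2024). Bovier et al. (2022) note a possible re-entrant metastable crossover in an external field. Our construction adds exact control of the spectrum, an arbitrarily strong delocalized outlier, and a melting point that matches a general lower bound.

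## 6 Conclusion

In an RBM with small weights, a strong delocalized pattern forces order and slow relaxation until the bulk becomes critical. Past that point, the singular values and the top pattern need not determine the phase. Re-melting is excluded when $\mu_1/\mu_2$ exceeds a constant times $M$, and this order is optimal.

Two questions remain. We have not closed the gap in (3) for weights of order one. We have also not determined how the pattern strength needed for order crosses over from a constant to order $M$ as $\rho$ passes $1$.

## References

Anonymous. Spectral thresholds for order and Gibbs sampling relaxation in a spin system with a given coupling matrix. Under review at ICLR, 2027.

A. Basak and S. Mukherjee. Universality of the mean-field for the Potts model. *Probab. Theory Related Fields*, 168:557–600, 2017.

A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 232:222–258, 2006.

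A. Bovier, F. den Hollander, and S. Marello. Metastability for Glauber dynamics on the complete graph with coupling disorder. *Comm. Math. Phys.*, 392:307–345, 2022.

R. Eldan, F. Koehler, and O. Zeitouni. A spectral condition for spectral gap: fast mixing in high-temperature Ising models. *Probab. Theory Related Fields*, 182:1035–1051, 2022.

E. H. Fradkin and T. P. Eggarter. Ising models with several phase transitions. *Phys. Rev. A*, 14:495, 1976.

A. Galanis, A. Kalavasis, and A. V. Kandiros. On sampling from Ising models with spectral constraints. *APPROX/RANDOM*, 2024.

H. Guo, D. A. Spielman, and X. Zhang. Subgaussian vector balancing by an Ising model. arXiv:2610.18639, 2026.

D. G. Kelly and S. Sherman. General Griffiths' inequalities on correlations in Ising ferromagnets. *J. Math. Phys.*, 9:466–484, 1968.

F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. *COLT*, 2022.

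J. L. Lebowitz. GHS and other inequalities. *Comm. Math. Phys.*, 35:87–92, 1974.

V. Paliy and Y. Sohn. Rapid mixing within a phase for Ising models. arXiv:2610.23777, 2026.

I. Syozi. A decorated Ising lattice with three transition temperatures. *Prog. Theor. Phys.*, 39:1367, 1968.

M. Vuffray, S. Misra, A. Lokhov, and M. Chertkov. Interaction screening: efficient and sample-optimal learning of Ising models. *NeurIPS*, 2016.

S. Wang. Optimal mixing of Glauber dynamics for the Sherrington–Kirkpatrick model at $\beta<1/2$. arXiv:2608.22159, 2026.

L. Wu. Poincaré and transportation inequalities for Gibbs measures under the Dobrushin uniqueness condition. *Ann. Probab.*, 34:1960–1989, 2006.

## A Proofs

### A.1 Tools and organization

Appendices A.2 and A.3 prove the lower bounds, and Appendices A.4 and A.5 treat the examples. We use four known facts.

- **(F1) Gibbs variational principle.** $\log\mathbb E_\nu e^Q\ge\mathbb E_{\nu'}Q-\mathrm{KL}(\nu'\|\nu)$, with equality for $\nu'\propto e^Q\nu$.
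- **(F2) Griffiths' inequalities** (Kelly & Sherman, 1968). Consider a zero-field Ising model with nonnegative pair couplings. If $f,f'$ are polynomials in the spins with nonnegative coefficients, then $\langle f\rangle\ge0$ and $\langle ff'\rangle\ge\langle f\rangle\langle f'\rangle$. In particular, $\langle f\rangle$ is nondecreasing in the couplings.
- **(F3) Lebowitz's inequality** (Lebowitz, 1974). In the same model, a linear form $F$ with nonnegative coefficients satisfies $\langle F^4\rangle\le3\langle F^2\rangle^2$.
- **(F4) Dobrushin's condition** (Wu, 2006). Consider a positive measure on a product of $L$ finite sets. Suppose that changing one component changes the conditional law of any other by at most $1/(2L)$ in total variation. Then $\operatorname{Var}(f)\le2\sum_{\ell}\mathbb E\operatorname{Var}(f\mid\text{all components except }\ell)$.

### A.2 Covariance: proof of Lemma 3.1

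Expectations here are under $\nu_a$. Let $h_i=a_i+(Bx)_i$ and $\partial_if=\frac12(f|_{x_i=1}-f|_{x_i=-1})$. For a function $f$, define

$$\psi_i=e^{-x_ih_i}\partial_if,\qquad\mathcal Df=\sum_ix_i\psi_i.$$

The conditional law of $x_i$ is $e^{x_ih_i}/(2\cosh h_i)$. Summing over $x_i$ gives $\mathbb E e^{-2x_ih_i}=1$ and, for every $\varphi$,

$$\mathbb E[\varphi\,\mathcal Df]=\sum_i\mathbb E[\operatorname{sech}(h_i)\,\partial_if\,\partial_i\varphi]=\sum_i\mathbb E[\psi_i\,\partial_i\varphi].\tag{4}$$

So $\mathcal D$ is self-adjoint, its kernel consists of the constants, and its range consists of the functions with mean zero.

*Step 1: for every $f$,*

$$\mathbb E(\mathcal Df)^2\ge\mathbb E[\psi^\top(I-T)\psi],\quad\text{with equality for linear }f.\tag{5}$$

The difference of the two sides is $\sum_{i\ne j}\mathbb E[(x_ix_j+T_{ij})\psi_i\psi_j]$. Fix $i\neq j$ and all other spins. Then $\nu_a(x)e^{-x_ih_i-x_jh_j}$ is a positive constant times $e^{-B_{ij}x_ix_j}$, and

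$$(x_ix_j+T_{ij})e^{-B_{ij}x_ix_j}=x_ix_j/\cosh B_{ij}.$$

The sum over $x_i,x_j$ is therefore a positive multiple of

$$\sum_{x_i,x_j}x_ix_j\,\partial_if\,\partial_jf=4(\partial_i\partial_jf)^2.$$

*Step 2: the upper bound.* Let $\varphi=\langle y,x\rangle$ have variance $V$, and solve $\mathcal Df=\varphi-\mathbb E\varphi$. Put $\bar\psi=\mathbb E\psi$. By (4), $V=\langle y,\bar\psi\rangle$. By (5) and Jensen's inequality, $V\ge\bar\psi^\top(I-T)\bar\psi$. Cauchy–Schwarz gives $V^2\le V\,y^\top(I-T)^{-1}y$.

*Step 3: with $c_i=\mathbb E\operatorname{sech}h_i$,*

$$\operatorname{Var}\langle y,x\rangle\ge(1+\hat\rho)^{-1}\sum_ic_i^2y_i^2.$$

Take $f=\sum_ic_iy_ix_i$. By (4), $\operatorname{Cov}(\langle y,x\rangle,\mathcal Df)=\sum_ic_i^2y_i^2$. By the equality case of (5),

$$\mathbb E(\mathcal Df)^2\le(1+\hat\rho)\,\mathbb E\|\psi\|^2=(1+\hat\rho)\sum_ic_i^2y_i^2.$$

The claim follows from Cauchy–Schwarz.

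*Step 4: $c_i^2\ge(1-\bar x_i^2)e^{-\hat\rho^2-2\eta}$.* Let $\mathbb E'$ refer to the model with spin $i$ deleted, and put $Z_\pm=\mathbb E'e^{\pm h_i}$. Then $c_i=2/(Z_++Z_-)$ and $\bar x_i=(Z_+-Z_-)/(Z_++Z_-)$, so

$$c_i^2=\frac{1-\bar x_i^2}{Z_+Z_-}.$$

Let $T'$ be $T$ without row and column $i$. Let $t$ be row $i$ without its diagonal entry, and put $v=t^\top(I-T')^{-1}t$. Step 2 holds for the deleted model in every field. Hence $\Lambda(s)=\log\mathbb E'e^{s\langle t,x\rangle}$ satisfies $\Lambda''\le v$, and $\Lambda(1)+\Lambda(-1)\le v$. Since $|h_i-a_i-\langle t,x\rangle|\le\eta$, we get $Z_+Z_-\le e^{v+2\eta}$.

The Schur complement formula gives $((I-T)^{-1})_{ii}=1/(1-v)$. Comparing eigenvalues gives $(I-T)^{-1}\preceq(I+T)/(1-\hat\rho^2)$. As $T_{ii}=0$, it follows that $v\le\hat\rho^2$.

Steps 3 and 4 give the lower bound. □

### A.3 Order and slow relaxation

Put $X_k=u_k^\top\sigma$, $Y_k=v_k^\top\tau$ and

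$$Q=\beta\sum_{k\le r}\mu_kX_kY_k,\qquad G=\log\mathbb E_{\nu_0}e^Q,$$

where $\nu_0$ is the zero-field measure of the bulk. Thus $\mathbb P=e^{Q-G}\nu_0$.

**Lemma A.1.** *For any bulk, $\|C\|_F\ge2G/(\theta\sqrt r)$. If $r=1$, then also $t_{\rm rel}\ge(e^{G-\theta}-1)/N$.*

*Proof.* We have $\mathbb EQ-G=\mathrm{KL}(\mathbb P\|\nu_0)\ge0$. The vectors $(u_k,v_k)/\sqrt2$ are orthonormal, so

$$\mathbb EQ\le\frac\theta4\sum_{k\le r}\mathbb E(X_k+Y_k)^2\le\frac\theta2\sqrt r\,\|C\|_F.$$

For $r=1$, let $p=\mathbb P(|X_1+Y_1|\le2)$. On this event $Q\le\theta$, so $p\le e^{\theta-G}$. The odd function $f=\operatorname{sgn}(X_1+Y_1)$ has variance at least $1-p$. Outside the event no single flip changes $f$, so $\mathcal E(f)\le Np$. Hence $t_{\rm rel}\ge(1-p)/(Np)$. □

Write $\kappa=M^2/N$. For $s>0$ with $s^2\kappa\le1$, let $y=(y',y'')=(\tanh(su_1),\tanh(sv_1))$, entrywise. The inequalities $t\tanh t\ge t^2-t^4/3$ and $(t-\tanh t)^2\le t^4/3$ give

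$$\langle u_1,y'\rangle\ge s(1-s^2\kappa/3),\qquad\|y'-su_1\|^2\le s^4\kappa/3,\qquad\|y'\|\le s.\tag{6}$$

The same bounds hold for $y''$ and $v_1$.

**Proof of Theorem 3.2 and Proposition 4.1.** By Lemma A.1, it suffices to show $G\ge\theta gN$.

*Step 1: the entropy cost.* The mean map $a\mapsto\bar x$ of the exponential family $\nu_a$ is a diffeomorphism from $\mathbb R^N$ onto $(-1,1)^N$. The function $\Gamma(\bar x)=\mathrm{KL}(\nu_a\|\nu_0)$ has gradient $a$ and Hessian $\operatorname{Cov}(\nu_a)^{-1}$.

Let $H(t)=\int_0^t\operatorname{artanh}$, so that $H''(t)=1/(1-t^2)$. By Lemma 3.1, $K\sum_iH(\bar x_i)-\Gamma(\bar x)$ is convex. It vanishes together with its gradient at $0$, so it is nonnegative. Also $H(\tanh t)=\int_0^t\xi\operatorname{sech}^2\xi\,d\xi\le t^2/2$. Therefore $\Gamma(y)\le Ks^2$.

*Step 2: the energy gain.* Choose $a$ so that $\nu_a$ has mean $y$. By Lemma 3.1,

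$$\operatorname{Cov}_{\nu_a}(X_k,Y_k)\ge-\tfrac14\operatorname{Var}_{\nu_a}(X_k-Y_k)\ge-\frac1{2(1-\hat\rho)}.$$

By (6), the product of the means of $X_1$ and $Y_1$ is at least $s^2-2s^4\kappa/3$. By orthogonality and Cauchy–Schwarz, the products of the means for $k\ge2$ have total absolute value at most $\|y'-su_1\|\,\|y''-sv_1\|\le s^4\kappa/3$.

*Step 3: the choice of $s$.* By (F1),

$$G\ge(\theta-K)s^2-\theta\kappa s^4-\frac{r\theta}{2(1-\hat\rho)}.$$

At $s^2\kappa=(1-K/\theta)/2$, the right side equals $\theta gN$. □

**Proof of Proposition 3.4.** Take $s=\kappa^{-1/2}=\sqrt N/M$ in (6). Draw $x\sim\mathbb P$. Independently for each $i$, overwrite $x_i$ by $\operatorname{sgn}y_i$ with probability $|y_i|$, and call the result $\tilde x$.

*Step 1: entropy.* Given the overwritten set $U$, the entropy of $\tilde x$ is that of $x_{U^c}$, which is at least the entropy of $x$ minus $|U|\log2$. Conditioning does not increase entropy. So the entropy falls by at most $\|y\|_1\log2\le\sqrt N\|y\|$.

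*Step 2: energy.* With $P=\operatorname{diag}|y_i|$, we have $\mathbb E[\tilde x\mid x]=(I-P)x+y$. The two layers are independent given $x$, and $\mathbb Ex=0$. So every bilinear form $\mathcal B$ in the two layers satisfies

$$\mathbb E\mathcal B(\tilde x)=\mathcal B(y)+\mathbb E\mathcal B((I-P)x).$$

Since $\|Px\|=\|y\|\le\sqrt N$, the mean of $\frac12x^\top Bx$ falls by at most $\rho\|y\|^2+\rho\sqrt N\|y\|\le2\rho\sqrt N\|y\|$.

For vectors $u',v'$ of norm at most one, polarization gives $|\mathbb E\langle u',\sigma\rangle\langle v',\tau\rangle|\le\|C\|_{\rm op}/2$. With (6), the mean of $Q$ therefore changes by at least $\frac49\theta s^2-\theta\|C\|_{\rm op}$.

*Step 3: comparison.* By (F1), $\mathbb P$ maximizes the entropy plus the mean of $\beta\sigma^\top W\tau$. As $\sqrt N\|y\|\le\sqrt2Ms^2$,

$$\theta\|C\|_{\rm op}\ge\tfrac49\theta s^2-\sqrt2(1+2\rho)Ms^2\ge\tfrac29\theta s^2.$$

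Thus $\|C\|_{\rm op}\ge2N/(9M^2)$, and (1) finishes the proof. □

### A.4 The construction and the law of one cell

Fix $b_1>\cdots>b_R$, $\epsilon$ and $\mathcal O$. The parameters $\alpha\in(0,\epsilon/4]$ and the integers $k_2,\dots,k_R\ge1/\epsilon$ are chosen in Appendix A.5.

**Sites.** Each layer of a cell has $d=4^{R-1}$ *marked* sites, indexed by $z=(z_2,\dots,z_R)\in\{1,2,3,4\}^{R-1}$. It also has a *group* of $k_j$ further sites for each $j\ge2$. Put $n_0=d+\sum_jk_j$.

**Vectors.** Let $e_j$ be the constant positive unit vector on group $j$. On the marked sites put $w_j(z)=d^{-1/2}\chi_j(z_j)$, where

$$\chi_j=(1,1,-1,-1)\ \text{ if }j\notin\mathcal O,\qquad\chi_j=(1,1,1,-3)/\sqrt3\ \text{ if }j\in\mathcal O.$$

Both choices have mean zero and mean square one. Hence the vectors $p_j=\sqrt\alpha\,w_j+\sqrt{1-\alpha}\,e_j$ are orthonormal, and they are orthogonal to the constant vector on the marked sites.

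**The matrix.** Take $L$ cells. Let $p_{j,\ell}$ be the copy of $p_j$ in cell $\ell$, and let $u$ be the constant positive unit vector on all $dL$ marked sites. Define

$$W=b_1uu^\top+\sum_{\ell=1}^L\sum_{j=2}^Rb_j\,p_{j,\ell}\,p_{j,\ell}^\top.\tag{7}$$

This is a singular value decomposition, with $N=2n_0L$ and $M^2=2n_0/d$. The bulk is positive semidefinite, so its entries are bounded by its largest diagonal entry. Since $\sum_jw_j(z)^2\le1$, that entry is at most $b_2\max\{\alpha,\max_j1/k_j\}\le\epsilon b_2$.

**One cell.** The bulk measure is a product $\nu_0=\pi^{\otimes L}$ over the cells. The law $\pi$ is invariant under the global flip and under exchange of the layers. Put

$$\rho_j=\beta b_j,\qquad\lambda_j=(1-\alpha)\rho_j,\qquad t_j=\rho_j\sqrt{\alpha(1-\alpha)}.$$

Let $\langle\cdot\rangle_j$ be the average over the two layers of group $j$ with weight $e^{\lambda_jFF'}$, where $F=\langle e_j,\sigma\rangle$ and $F'=\langle e_j,\tau\rangle$. Summing out the groups, the marked spins have law proportional to $\prod_j\Psi_j(\langle w_j,\sigma\rangle,\langle w_j,\tau\rangle)$, where

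$$\Psi_j(A,A')=e^{\alpha\rho_jAA'+\Lambda_j(A,A')},\qquad\Lambda_j(A,A')=\log\big\langle e^{t_j(AF'+A'F)}\big\rangle_j.$$

**Lemma A.2.** *Let $A_*=\|w_j\|_1\le\sqrt d$ and $\gamma_j=2\min_z|w_j(z)|$, and let $|A|,|A'|\le A_*$.*

*(a) $\log\Psi_j(A,A')\le\log\Psi_j(A_*,A_*)\le3\rho_jd\sqrt{k_j}$.*

*(b) If $\rho_j\le1-\epsilon$, then $|\log\Psi_j(A,A')|\le2\alpha d/\epsilon$.*

*(c) If $\rho_j\ge1+\epsilon$ and $\min\{|A|,|A'|\}\le A_*-\gamma_j$, then*

$$\Psi_j(A,A')\le2\exp\Big(-\gamma_j\rho_j\sqrt{\alpha\epsilon k_j/27}\Big)\,\Psi_j(A_*,A_*).$$

*Proof.* We drop the index $j$.

(a) By (F2), the power series of $e^\Lambda$ has nonnegative coefficients. So $\Lambda(A,A')\le\Lambda(|A|,|A'|)$, and $\Lambda$ is nondecreasing in each argument on the positive quadrant. This gives the first inequality. The second follows from $|F|,|F'|\le\sqrt k$ and $t\le\rho$.

(b) The couplings inside the group equal $\lambda/k$, so their entrywise hyperbolic tangent has operator norm $k\tanh(\lambda/k)\le1-\epsilon$. By Lemma 3.1, the covariance is at most $I/\epsilon$ in every field. Since the mean is zero at zero field,

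$$0\le\Lambda(A,A')\le\frac{t^2(A^2+A'^2)}{2\epsilon}\le\frac{\alpha d}\epsilon.$$

Also $|\alpha\rho AA'|\le\alpha d$.

(c) *Step 1: the group is magnetized.* Conditioning on one layer gives

$$\langle F^2\rangle\ge\langle FF'\rangle=\big\langle F\sqrt k\tanh(\lambda F/\sqrt k)\big\rangle\ge\lambda\langle F^2\rangle-\frac{\lambda^3}{3k}\langle F^4\rangle.$$

By (F3), $\langle F^2\rangle\ge k(\lambda-1)/\lambda^3$, and this holds at every coupling strength $\lambda>0$. Our coupling satisfies $\lambda\ge(1+\epsilon)(1-\epsilon/4)\ge1+\epsilon/2$. By the monotonicity in (F2), we may evaluate the bound at $1+\epsilon/2\le3/2$, which gives $\langle F^2\rangle\ge4\epsilon k/27$.

Hölder's inequality and (F3) give $\langle|F|\rangle^2\ge\langle F^2\rangle^3/\langle F^4\rangle\ge\langle F^2\rangle/3$. Since $1-\alpha\ge3/4$,

$$t\langle|F|\rangle\ge\rho\sqrt{\alpha\epsilon k/27}.$$

*Step 2: the cost of a misaligned spin.* By symmetry and monotonicity, $\Lambda(A,A')\le\Lambda(A_*-\gamma,A_*)$. By convexity and then (F2),

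$$\Lambda(A_*,A_*)-\Lambda(A_*-\gamma,A_*)\ge\frac\gamma{A_*}\big[\Lambda(A_*,A_*)-\Lambda(0,A_*)\big]\ge\frac\gamma{A_*}\Lambda(A_*,0).$$

Jensen's inequality gives $\Lambda(A_*,0)=\log\langle\cosh(tA_*F)\rangle\ge tA_*\langle|F|\rangle-\log2$. Now use Step 1, $\gamma\le A_*$ and $AA'\le A_*^2$. □

For $j\ge2$, let $\mathcal G_j$ be the event that the marked spins of each layer equal $\operatorname{sgn}w_j$ or $-\operatorname{sgn}w_j$. On $\mathcal G_j$ the factors $\Psi_i$ with $i\ne j$ equal one, because $\langle w_i,\operatorname{sgn}w_j\rangle=0$. Off $\mathcal G_j$, at least one layer has a projection on $w_j$ of absolute value at most $A_*-\gamma_j$.

Let $\beta\in\mathcal I_j$. Apply (a) for $i<j$, (b) for $i>j$ and (c) for $i=j$, and sum over at most $4^d$ marked configurations. This gives

$$\zeta_j:=\frac{\pi(\mathcal G_j^c)}{\pi(\mathcal G_j)}\le2\cdot4^d\exp\Big(-\gamma_j\rho_j\sqrt{\frac{\alpha\epsilon k_j}{27}}+3d\sum_{2\le i<j}\rho_i\sqrt{k_i}+\frac{2(R-j)\alpha d}\epsilon\Big).\tag{8}$$

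### A.5 From one cell to the system

Let $S$ and $S'$ be the sums of the marked spins in the two layers of a cell. For the matrix (7),

$$Q=\frac\theta{dL}\Big(\sum_\ell S_\ell\Big)\Big(\sum_\ell S'_\ell\Big).$$

**Lemma A.3 (Disorder).** *Let $\theta\ge1$. Suppose that $S=S'=0$ on an event $\mathcal G$ with $\pi(\mathcal G^c)/\pi(\mathcal G)\le e^{-4\theta d}$. Then $N\,\mathbb E[q_{ab}^2]\le4n_0$, and $t_{\rm rel}$ is bounded independently of $L$.*

*Proof. Step 1: Dobrushin's condition for the cells.* Given the other cells, cell $\ell$ has law proportional to $e^U\pi$, where

$$U=\frac\theta{dL}\Big(S_\ell S'_\ell+S_\ell\sum_{\ell'\ne\ell}S'_{\ell'}+S'_\ell\sum_{\ell'\ne\ell}S_{\ell'}\Big).$$

This function vanishes on $\mathcal G$ and satisfies $|U|\le2\theta d$. Changing one other cell adds a function $\Delta$ that vanishes on $\mathcal G$ and satisfies $|\Delta|\le4\theta d/L$.

For $s\in[0,1]$, the law $\pi_s\propto e^{U+s\Delta}\pi$ has $\pi_s(\mathcal G^c)\le e^{-2\theta d}$. So for every event $D$,

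$$\Big|\frac{\mathrm d}{\mathrm ds}\pi_s(D)\Big|=|\operatorname{Cov}_{\pi_s}(\mathbf 1_D,\Delta)|\le\mathbb E_{\pi_s}|\Delta|\le\frac{4\theta d\,e^{-2\theta d}}L\le\frac1{2L},$$

where the last step uses $\theta d\ge4$. Thus (F4) applies.

*Step 2: the order parameter.* For $f=\langle y,x\rangle$, the conditional variance in cell $\ell$ is at most $\|y_\ell\|_1^2\le2n_0\|y_\ell\|^2$. By (F4), $\|C\|_{\rm op}\le4n_0$. Now use (1).

*Step 3: single-site updates.* Every conditional law of a cell gives each state probability at least some $p_0>0$, independent of $L$ and of the other cells. Let $\omega$ be the largest change of $f$ under one flip in that cell. The conditional variance is at most $(2n_0\omega)^2$, and the conditional Dirichlet form is at least $p_0\omega^2/2$. With (F4), this gives $t_{\rm rel}\le16n_0^2/p_0$. □

**Lemma A.4 (Order).** *If $V:=\mathbb E_\pi(S+S')^2>2d/\theta$, then the system is ordered, and $t_{\rm rel}\ge e^{cN}$ for some $c>0$ and all large $N$.*

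*Proof.* Tilt each cell by $e^{s(S+S')}$. As $s\to0$, the relative entropy per cell is $Vs^2/2+O(s^3)$. By the symmetries of $\pi$, both $S$ and $S'$ have mean $Vs/2+O(s^2)$. Their covariance is at least $-d^2$. By (F1),

$$G\ge L\Big[\Big(\frac{\theta V^2}{4d}-\frac V2\Big)s^2+O(s^3)\Big]-\theta d.$$

The bracket does not depend on $L$ and is positive for small $s>0$. Apply Lemma A.1. □

**Proof of Theorem 3.5.** Take $R=2$, $(b_1,b_2)=(\mu_1,\mu_2)$, $\mathcal O=\emptyset$ and

$$\alpha=\epsilon/4,\qquad k_2=\big\lceil(240\mu_1/(\epsilon\mu_2))^2\big\rceil.$$

Then $d=4$, $\gamma_2=1$ and $M^2=(k_2+4)/2\le(200\mu_1/(\epsilon\mu_2))^2$. For $\beta\ge(1+\epsilon)/\mu_2$ we have $\theta\ge1$, and (8) gives

$$\zeta_2\le2^9\exp\big(-\beta\mu_2\epsilon\sqrt{k_2/108}\big)\le2^9e^{-23\theta}\le e^{-16\theta}.$$

On $\mathcal G_2$ we have $S=S'=0$. Lemma A.3 gives $N\,\mathbb E[q_{ab}^2]\le4n_0=8M^2$. □

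**Proof of Theorem 3.6.** Take $\alpha=\epsilon^2/(8Rd)$. Every term in the exponent of (8) is constant or linear in $\beta$. Moreover $\beta\ge1/b_j$ on $\mathcal I_j$, and $\gamma_j\ge2/\sqrt{3d}$ for both choices of $\chi_j$. We can therefore choose $k_2,k_3,\dots,k_R$ in turn, independently of $\mathcal O$, so large that

$$\zeta_j\le\tfrac\epsilon2e^{-4\theta d}\qquad\text{for all }j\ge2\text{ and }\beta\in\mathcal I_j.$$

Items 1–3 follow from (7). For item 4, note that $\theta\ge1+\epsilon$ on every $\mathcal I_j$, and consider three cases.

*Case $j\ge2$, $j\notin\mathcal O$.* The vector $\operatorname{sgn}w_j$ sums to zero, so Lemma A.3 applies with $\mathcal G=\mathcal G_j$.

*Case $j\in\mathcal O$.* The vector $\operatorname{sgn}w_j$ sums to $d/2$. By Lemma A.2(a), the marked configurations in which the two layers agree carry at least half the weight of $\mathcal G_j$. On them $(S+S')^2=d^2$. Since $d\ge4$,

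$$V\ge\frac{d^2}{2(1+\zeta_j)}\ge\frac{2d}{1+\epsilon/2}>\frac{2d}\theta,$$

and Lemma A.4 applies.

*Case $j=1$.* Lemma A.2(b) holds for every group. So the law of the marked spins has density at least $e^{-4R\alpha d/\epsilon}=e^{-\epsilon/2}$ with respect to the uniform law. Hence $V\ge2d\,e^{-\epsilon/2}>2d/(1+\epsilon)\ge2d/\theta$, and Lemma A.4 applies. □

**Proof of Proposition 4.2.** Each disordered case above was obtained from Lemma A.3, and each ordered case from Lemma A.4. These lemmas also give the stated bounds on $t_{\rm rel}$. □
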